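# Optimal multistage designs for reaching a target discovery probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A species survey is worth continuing until the probability of discovering a new species falls to a threshold $\rho$. The required sample size is unknown, and samples are usually collected in a few stages. We determine how many stages are needed under the Poisson abundance model, for designs that ignore species labels and must bring the expected discovery probability down to $\rho$ within a fixed relative tolerance. Fix $\rho$, assume only that the required size is at most $N$, and allow $R\le\log N$ stages and an error probability $\delta_0/R$, with $\delta_0<1/2$ fixed. We prove that the least achievable oversampling factor, relative to the larger of the required size and a minimal pilot size, is of order
$$\max\left\{1,\ N^{1/R}\big/(R\log N)^{1-1/R}\right\}.$$
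Extrapolation is therefore worth a factor $R\log N$ per stage, although a single extrapolation has a logarithmic worst-case range. Bounded oversampling takes $\log N/(2\log\log N-\log\log\log N+O(1))$ stages. We then fix a regularly varying population of index $\alpha\in(0,1)$ that satisfies a local density condition, such as a Zipf law, and let $\rho\to0$, with $N$ its required size. Our design uses on average at most $(\alpha/2+o(1))\log N/\log\log N$ stages. No design with error probability $\delta$ at every population improves this by more than a factor $1-\delta$.

**Keywords:** discovery probability; Gauss quadrature; Good-Toulmin type estimators; multistage sampling; regular variation; sample size determination.

## 1 Introduction

One of the main reasons for estimating unseen species is to decide how much more to sample. Consider a population with unknown species proportions $p=(p_i)_{i\ge1}$, and let $N_{n,i}$ be the frequency of species $i$ in a sample of size $n$. Building on Good (1953), Good and Toulmin (1956) and Efron and Thisted (1976), Camerlenghi et al. (2017) used such a sample to estimate
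$$V_{\lambda n,r}:=\sum_{i\ge1}p_i\mathbb 1_{\{N_{n+\lambda n,i}=r\}},\tag{1}$$
the total mass of the species with frequency $r$ after $\lambda n$ further draws. Their motivation is a design problem: choose a threshold $\rho$ that reflects the cost of sampling, and enlarge the sample until the discovery probability $V_{\lambda n,0}$ reaches $\rho$. Under the Poisson abundance model $\mathbb E[V_{\lambda n,0}]=v_p(n+\lambda n)$, and the required sample size is $N_p(\rho)$, where
$$v_p(t):=\sum_{i\ge1}p_ie^{-tp_i},\qquad v_p(N_p(\rho))=\rho.\tag{2}$$
This size maximizes the expected number of species found minus $\rho$ times the sampling effort.

The guarantee of Camerlenghi et al. (2017) covers $\lambda$ of order $\log n/\log\log n$. For the number of unseen species, Orlitsky et al. (2016) showed that the worst-case limit of predictability is $\lambda\asymp\log n$. Polyanskiy and Wu (2019), Hao and Li (2020) and Eriksson (2026) refined this theory. Much longer ranges are possible if a power law is assumed (Favaro and Naulet (2023)). Without such an assumption, a pilot sample will often be too small to locate $N_p(\rho)$, and one has to sample and extrapolate again. Each round is a new expedition or sequencing run. The question is then how many rounds are needed, and how much unnecessary sampling must be accepted when their number is limited.

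Fully sequential stopping rules for species surveys go back at least to Rasmussen and Starr (1979); see Colombi et al. (2026) for recent work. Chao et al. (2009) and Chao and Jost (2012) give formulae for planning one additional sample. Limits on the number of stages are classical in other problems (Stein (1945), Perchet et al. (2016)). We know of no optimality theory for the number of stages of a species survey. The logarithmic limit of predictability suggests that extrapolation gains a factor of order $\log n$ per stage, so that about $\log N/\log\log N$ stages are needed to reach a size $N$.

We show that this is too pessimistic, and we find the correct answer. Let $\rho$ be fixed and suppose $N_p(\rho)\le N$. With $R\le\log N$ stages, a fixed tolerance on $\rho$ and error probability $\delta_0/R$, where $\delta_0<1/2$, the optimal oversampling factor is of order $1\vee G_{R,N}$, with
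$$G_{R,N}:=\frac{N^{1/R}}{(R\log N)^{1-1/R}}.\tag{3}$$
The gain per stage is thus $R\log N$. For bounded oversampling it is $(\log N)^{2-o(1)}$, which halves the number of stages suggested above. The reason is that a population must spend probability mass to make an extrapolation difficult, and different stages require mass at different scales. Since the total mass is one, the worst case for a single extrapolation cannot recur at every stage.

We also let $\rho\to0$ at a fixed regularly varying population satisfying a local density condition. Our design remains optimal there to first order, up to the confidence level, among designs that are valid at every population. This covers the Zipf laws and the Poisson-Dirichlet populations that motivate the regularly varying estimators of Camerlenghi et al. (2017).

Several ingredients have earlier sources. Optimizing over the populations compatible with the frequency counts is due to Efron and Thisted (1976). Our count of tangent steps is in the spirit of the analysis of Newton's method by Radzik (1992). Lower bounds by moment matching and Gaussian approximation of frequency counts follow Valiant and Valiant (2011) and Wu and Yang (2019). Adaptive designs require more than a difficult pair of populations for each sample size. We need one population that has a suitable alternative at many sample sizes, and we obtain the alternatives by applying Gauss quadrature to the population itself.

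Section 2 defines the design and states the distribution-free results. Section 3 treats regularly varying populations, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2 Good-Toulmin type designs

A population is a finite or infinite sequence of positive numbers with sum one. Individuals of species $i$ arrive according to a Poisson process of rate $p_i$, independently across species. The sample of size $n$ consists of the arrivals in $[0,n]$. Species are named in order of appearance, so their labels carry no information. The function $v_p$ is log-convex and decreases strictly from $1$ to $0$.

A *design* chooses cumulative sample sizes $0<n_1<\dots<n_S=T$, with $S\ge1$. The size $n_1$ is chosen without data. After stage $s$ the design either stops or chooses $n_{s+1}$, using the sample of size $n_s$. Randomization is allowed.

Fix a tolerance $\epsilon\in(0,1]$, a threshold $\rho>0$ with $(1+\epsilon)\rho<1$, an error probability $\delta\in(0,1)$ and an oversampling factor $G\ge1+\epsilon$. Define the minimal pilot size
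$$n_*:=\frac{A_\epsilon}{\delta\rho},\qquad A_\epsilon:=\frac{324}{\epsilon^2}\max_{k\ge0}\frac{(k+1)^2}{(1+\epsilon)^k}.\tag{4}$$
A design is *valid at* $p$ if
$$\mathbb P_p\big[v_p(T)\le(1+\epsilon)\rho\ \text{ and }\ T\le G\,(N_p(\rho)\vee n_*)\big]\ge1-\delta.\tag{5}$$
The tolerance is there because $v_p$ may be almost flat at the level $\rho$. The pilot size is there because a mass of order $\rho$ goes unnoticed in a sample much smaller than $1/\rho$. We write $\mathcal P_N:=\{p:N_p(\rho)\le N\}$.

Let $M_{n,j}$ be the number of species with frequency $j$ in the sample of size $n$. Under a population $q$ its mean is $\Phi_{n,j}(q):=\sum_i\pi_j(nq_i)$, where $\pi_j(x):=e^{-x}x^j/j!$. For $\gamma\ge1$ define
$$\mathcal C_n(\gamma):=\Big\{q:\ \big|\sqrt{\Phi_{n,j}(q)}-\sqrt{M_{n,j}}\big|\le j\gamma\ \text{ for all }j\ge1\Big\}\tag{6}$$
and
$$\hat N_n(\gamma):=\inf\{N_q(\rho):q\in\mathcal C_n(\gamma)\},\tag{7}$$
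with $\hat N_n(\gamma):=0$ if the set is empty. This is a lower confidence bound for the required sample size.

Our design uses the grid $t_k:=n_*(1+\epsilon)^k$ and the levels $\gamma_k:=2(k+1)/\sqrt\delta$, for $k\ge0$. Let $[x]$ be the largest grid point not exceeding $x$. Start with $n_1:=[Gn_*]$. At $n_s=t_k$, stop if the Good-Turing estimator satisfies
$$\frac{M_{n_s,1}}{n_s}\le\Big(1+\frac{2\epsilon}{9}\Big)^2\rho.\tag{8}$$
Otherwise sample up to
$$n_{s+1}:=\big[G\,(n_s\vee\hat N_{n_s}(\gamma_k))\big].\tag{9}$$
The design needs no upper bound on $N_p(\rho)$.

**Theorem 1** *For every $p$, $n$ and $\gamma\ge 1$, one has $\mathbb P_p[p\notin\mathcal C_n(\gamma)]\le2/\gamma^2$. The design (8)–(9) stops almost surely and is valid at every population.*

The next theorem is our main result.

**Theorem 2** *Fix $\epsilon$, $\rho$ and $\delta_0\in(0,1/2)$. There is a constant $C$, depending only on these, such that the following holds for all $N\ge C$, all integers $1\le R\le\log N$ and all $G\ge1+\epsilon$, with $\delta=\delta_0/R$:*

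*i) if $G\ge C\,G_{R,N}$, then the design (8)–(9), halted after at most $R$ stages, is valid at every $p\in\mathcal P_N$;*

*ii) if $G\le G_{R,N}/C$, then no design with at most $R$ stages is valid at every $p\in\mathcal P_N$.*

See A.3 and A.5 for the proof. For example, a pilot followed by one additional sample has optimal oversampling factor of order $\sqrt{N/\log N}$.

The factor $R$ in (3) comes from convexity. For every population $q$ and every $m>0$,
$$N_q(\rho)\ge m+\frac{v_q(m)-\rho}{|v_q'(m)|}.\tag{10}$$
If $m=n+\lambda n$, then $v_q(m)$ and $m|v_q'(m)|$ are the means of $V_{\lambda n,0}$ and $V_{\lambda n,1}$. Good-Toulmin type estimators control both up to $m\asymp n\log n$, and the tangent (10) continues from there. The additional gain is inversely proportional to the mass of the species with proportions near $1/m$. These masses have a bounded sum over the stages, so their geometric mean is $O(1/R)$. For the lower bound we place mass of order $1/R$ at each of $R-1$ scales.

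**Corollary 3** *Fix $\epsilon$, $\rho$, $\delta_0\in(0,1/2)$ and $G\ge1+\epsilon$. Let $R^*(N)$ be the least $R$ for which a design with at most $R$ stages is valid on $\mathcal P_N$ with $\delta=\delta_0/R$. As $N\to+\infty$,*
$$R^*(N)=\frac{\log N}{2\log\log N-\log\log\log N+O(1)}.\tag{11}$$

We next keep $\delta$ fixed and count the expected number of stages. The upper bound is now uniform in the threshold, which may be as small as order $1/N$.

**Theorem 4** *Fix $\epsilon$, $\delta$ and $G\ge1+\epsilon$, and let $N\to+\infty$.*

*i) Uniformly over all $p$ and $\rho$ with $N_p(\rho)\vee n_*\le N$, the design (8)–(9) satisfies*
$$\mathbb E_p[S]\le\frac{\log(\rho N)}{2\log\log N}+O\left(\frac{\log N\,\log\log\log N}{(\log\log N)^2}\right).\tag{12}$$

*ii) If $\rho$ is fixed, every design that is valid on $\mathcal P_N$ satisfies*
$$\sup_{p\in\mathcal P_N}\mathbb E_p[S]\ge(1-\delta-o(1))\frac{\log N}{2\log\log N}.$$

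## 3 Good-Toulmin type designs under regular variation

The populations behind the preceding lower bounds are constructed to be difficult. We now show that, for small thresholds, ordinary power laws already make (12) sharp up to the factor $1-\delta$.

Let $\nu:=\sum_i\delta_{p_i}$ and $\bar\nu(x):=\nu[x,1]$. The population is regularly varying with index $\alpha\in(0,1)$ if $x^\alpha\bar\nu(x)$ is slowly varying as $x\downarrow0$. In that case (Karlin (1967), Gnedin et al. (2007)), for each $j\ge1$,
$$\Phi_{n,j}(p)\sim\frac{\alpha\Gamma(j-\alpha)}{j!}\,\bar\nu(1/n),\qquad n\to+\infty.\tag{13}$$
In particular $v_p(n)=\Phi_{n,1}(p)/n$ is regularly varying with index $\alpha-1$. We also assume a local density condition: for some $c>0$ and all sufficiently small $x$,
$$\nu[x,(1+\eta)x]\ge c\,\eta\,\bar\nu(x)\qquad\text{whenever }\ \log^{-3}(1/x)\le\eta\le1.\tag{14}$$

Both assumptions hold if $\bar\nu(x)=ax^{-\alpha}(1+O(x^\beta))$ for some $a,\beta>0$. This includes the Zipf law $p_i\propto i^{-1/\alpha}$. It also includes almost every realization of the Poisson-Dirichlet law with parameters $(\alpha,0)$. Indeed, there $\bar\nu(x)=\Pi(ax^{-\alpha})$ for a random $a>0$ and a unit Poisson process $\Pi$, and $\Pi(u)=u+O(u^{2/3})$ almost surely. The assumptions therefore hold almost surely under every prior absolutely continuous with respect to this law, including the two parameter Poisson-Dirichlet priors with the same $\alpha$ (Pitman and Yor (1997)).

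We first determine how large a sample size a single pilot can certify to be necessary.

**Theorem 5** *Let $p$ be regularly varying with index $\alpha\in(0,1)$ and satisfy (14). Fix $\delta$, let $0<\rho=\rho_n\le v_p(n)/\log^2n$, and put*
$$\Psi_n:=n\,\log n\,\log\frac{v_p(n)}{\rho}.$$
*There are constants $c,C>0$, depending only on $p$, such that:*

*i) for all large $n$, $\ \mathbb P_p\big[c\Psi_n\le\hat N_n(\sqrt{2/\delta})\le N_p(\rho)\big]\ge1-\delta$;*

*ii) if a statistic $\tilde N_n$ of the sample of size $n$ satisfies $\mathbb P_q[\tilde N_n\le N_q(\rho)]\ge1-\delta$ for every $q$, then $\mathbb P_p[\tilde N_n\le C\Psi_n]\ge1-\delta-o(1)$.*

When $v_p(n)/\rho$ is a power of $n$, the certified size is of order $n\log^2n$. This gain at each stage leads to the following count.

**Theorem 6** *Let $p$ be as in Theorem 5. Fix $\epsilon$, $\delta$ and $G\ge1+\epsilon$, let $\rho\to0$, and write $N=N_p(\rho)$.*

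*i) The design (8)–(9) satisfies*
$$\mathbb E_p[S]\le(1+o(1))\frac{\alpha\log N}{2\log\log N}.$$

*ii) Every design that is valid at all populations satisfies*
$$\mathbb E_p[S]\ge(1-\delta-o(1))\frac{\alpha\log N}{2\log\log N}.$$

Part ii) concerns the single population $p$. It applies even to a design tailored to $p$, provided that the design remains valid elsewhere.

For comparison, consider exponential extrapolation from singletons and doubletons, as in Chao and Jost (2012). With expected counts in place of observed ones, it multiplies $n$ by
$$1+\frac{\Phi_{n,1}(p)}{2\Phi_{n,2}(p)}\log\frac{v_p(n)}{\rho},$$
which is $O(\log N)$ by (13). Iterating this rule from $n_*$ takes at least $(\alpha-o(1))\log N/\log\log N$ stages, twice the count in Theorem 6.

## 4 Summary and concluding remarks

For a fixed threshold and error probability $\delta_0/R$, Theorem 2 gives the trade-off between stages and oversampling up to constants, over the whole range $1\le R\le\log N$. It is attained by repeatedly sampling up to a multiple of a lower confidence bound for the required size. The same rule is optimal to first order, up to the factor $1-\delta$, at each regularly varying population of index $\alpha\in(0,1)$ that satisfies (14).

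The results concern the Poisson model and the expected discovery probability. They are asymptotic, and the constants in (4) and (6) were chosen to keep the proofs short. Three questions remain. We have not determined the exact dependence on a fixed $\delta$ in Theorems 4 and 6. We do not know how far (14) can be weakened. Finally, we do not know whether one design can be optimal to first order at every population.

## A Appendix

Throughout, $\ell:=\log N$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the quantities fixed in the statement being proved. We use Potter's bounds and Karamata's theorems as in Bingham et al. (1987).

### A.1 Proof of Theorem 1

The count $M_{n,j}$ is a sum of independent indicators. Hence
$$\mathbb E_p\Big[\big(\sqrt{M_{n,j}}-\sqrt{\Phi_{n,j}(p)}\big)^2\Big]\le\frac{\operatorname{Var}_p(M_{n,j})}{\Phi_{n,j}(p)}\le1.$$
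Markov's inequality gives $\mathbb P_p[p\notin\mathcal C_n(\gamma)]\le\sum_j(j\gamma)^{-2}\le2/\gamma^2$.

Let $E_k:=\{p\in\mathcal C_{t_k}(\gamma_k)\}$ and $E:=\bigcap_kE_k$. Then $\mathbb P_p[E_k^c]\le\delta/(2(k+1)^2)$, and so $\mathbb P_p[E]\ge1-\delta$. By (4), $\gamma_k\le(\epsilon/9)\sqrt{\rho t_k}$. Since $\Phi_{n,1}(p)=nv_p(n)$, on $E_k$ a stage ending at $t_k$ satisfies
$$\text{stop}\ \Rightarrow\ v_p(t_k)\le(1+\epsilon)\rho,\qquad\text{continue}\ \Rightarrow\ v_p(t_k)>(1+\epsilon/5)\rho.\tag{15}$$
Here we used $(1+\epsilon/3)^2\le1+\epsilon$ and $(1+\epsilon/9)^2\ge1+\epsilon/5$. Whatever the data,
$$n_{s+1}\ge(1+\epsilon)n_s,\qquad n_{s+1}\ge\frac{G}{1+\epsilon}\,(n_s\vee\hat N_{n_s}).\tag{16}$$

Almost surely all but finitely many $E_k$ occur, so the design stops. On $E$, continuing at $n_s$ implies $n_s\vee\hat N_{n_s}\le N_p(\rho)$, and hence $n_{s+1}\le GN_p(\rho)$. Together with $n_1\le Gn_*$ and (15), this proves (5). □

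### A.2 Details for the extrapolation within the set (6)

Define an entire function $\phi$ by
$$\phi(\zeta^2):=\int_0^1(1-u)^2\cos(u\zeta)\,du=\frac2\zeta\int_0^1(1-u)\sin(u\zeta)\,du=\frac{2(\zeta-\sin\zeta)}{\zeta^3}.$$
For $y\ge0$ we have $\phi(y)\asymp(1+y)^{-1}$ and $\phi(y)\le1$. For complex $\zeta$, both $|\phi(\zeta^2)|$ and $|\zeta\phi(\zeta^2)|$ are at most $e^{|\operatorname{Im}\zeta|}$. Put
$$w_p(m):=\sum_ip_i\frac{mp_i}{(1+mp_i)^2}.$$

**Lemma 7** *Let $p,q\in\mathcal C_n(\gamma)$ and $W:=nv_p(n/2)$, and suppose $1\le\gamma\le W^{1/8}$. If $F$ is entire and $|F(\zeta^2)|\le\exp(\sqrt{\log W}\,|\operatorname{Im}\zeta|)$ for all complex $\zeta$, then*
$$\Big|\sum_iq_ie^{-nq_i/2}F(nq_i)-\sum_ip_ie^{-np_i/2}F(np_i)\Big|\le Cv_p(n/2)W^{-1/8}.\tag{17}$$
*Moreover, with $m=tn$,*
$$|v_q(m)-v_p(m)|\le Cv_p(n/2)W^{-1/(8t)}\qquad\text{for }t\ge1,\tag{18}$$
$$m|v_q'(m)|\le C\big(w_p(m)+W^{-1/8}\big)\qquad\text{for }1\le t\le\tfrac14\log W.\tag{19}$$
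*The constant $C$ is absolute.*

*Proof.* Write $e^{z/2}F(z)=\sum_ja_jz^j/j!$. For $j\ge1$, take $z=\zeta^2$ on the circle $|z|=2j$ and put $y=|\operatorname{Im}\zeta|$. Then $\operatorname{Re}z/2=j-y^2$, so
$$|e^{z/2}F(z)|\le\exp\big(j-y^2+y\sqrt{\log W}\big)\le e^jW^{1/4}.$$
Cauchy's estimate gives $|a_j|\le e\sqrt{j+1}\,2^{-j}W^{1/4}$, which also holds for $j=0$. For every population $q$,
$$n\sum_iq_ie^{-nq_i/2}F(nq_i)=\sum_{j\ge1}ja_{j-1}\Phi_{n,j}(q).$$
The right side is the mean of the Good-Toulmin type statistic $\sum_jja_{j-1}M_{n,j}$. By (6),
$$|\Phi_{n,j}(q)-\Phi_{n,j}(p)|\le4j\gamma\sqrt{\Phi_{n,j}(p)}+4j^2\gamma^2.$$
Also $\Phi_{n,j}(p)\le2^jW$, because $\sum_jj2^{1-j}\Phi_{n,j}(p)=W$. Summing over $j$ bounds $n$ times the left side of (17) by $CW^{1/4}(\gamma\sqrt W+\gamma^2)\le CW^{7/8}$. This proves (17). The choice $F=1$ gives $v_q(n/2)\le Cv_p(n/2)$.

For (18), let $Z$ be a centered Gaussian variable with variance $2t-1$, so that $e^{-tx}=e^{-x/2}\,\mathbb E[\cos(Z\sqrt x)]$. Apply (17) to
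$$F(x)=\mathbb E\big[\cos(Z\sqrt x)\,\mathbb 1_{\{Z^2\le\log W\}}\big].$$
For $x\ge0$ the omitted part of the expectation is at most $2W^{-1/(4t)}$ in absolute value. It contributes at most $2W^{-1/(4t)}(v_p(n/2)+v_q(n/2))$, and (18) follows.

For (19), apply (17) to $F(x)=tx\,\phi(tx)^2$, which is admissible because $2\sqrt t\le\sqrt{\log W}$. For $x\ge0$ and $t\ge1$,
$$tx\,e^{-tx}\le Ce^{-x/2}F(x)\le C\frac{tx}{(1+tx)^2}.$$
Use the first inequality for $q$ and the second for $p$. □

### A.3 Proof of Theorem 2: part i)

Let $p\in\mathcal P_N$ and $G\ge G_{R,N}$, with $N$ large. Suppose that $E$ occurs and that the design continues after stage $R$. We show that this forces $G\le CG_{R,N}$. For larger $G$, the design then stops within $R$ stages on $E$, and validity follows from A.1.

By (15), $v_p(n_R)>(1+\epsilon/5)\rho$, and so $n_R<N$. Call a stage $s<R$ *regular* if $\ell^{20}\le n_s\le n_R/\ell$. The regular stages are consecutive. Let $r$ be their number.

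If $G\ge2\ell^{20}$, then $r=R-1$ by (16) and the choice of $n_1$. Otherwise $N^{1/R}\le GR\ell\le2\ell^{22}$, so $R\ge c\ell/\log\ell$, while (16) gives $R-1-r\le C\log\ell$. In both cases
$$(R\ell)^{R-1-r}\le C^R.\tag{20}$$

#### A.3.1 Bound for one regular stage

Let $s$ be regular and $n=n_s$. Then $W\ge\rho n\ge n^{4/5}$, so $W^{1/8}\ge\ell^2$. The level used at this stage is at most $C\ell\sqrt R\le\ell^2$, and Lemma 7 applies.

Take $t=\kappa\log n$ and $m_s=tn$, with a constant $\kappa\le1/5$. For large $N$ we have $1\le t\le\frac14\log W$ and $m_s\le n_R$. The error in (18) is at most $Ce^{-1/(10\kappa)}$. Choose $\kappa$ so that this is at most $\epsilon\rho/10$. Every $q$ in the confidence set then satisfies
$$v_q(m_s)-\rho\ge\epsilon\rho/10,\qquad m_s|v_q'(m_s)|\le Cw_s,\qquad w_s:=w_p(m_s)+\ell^{-2}.$$
By (10) and (16),
$$\frac{n_{s+1}}{n_s}\ge cG\,\frac{\log n_s}{w_s}.\tag{21}$$

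#### A.3.2 Bound for the product over the stages

Consecutive values of $m_s$ have ratio at least $1+\epsilon$. Hence $\sum_sm_sx/(1+m_sx)^2\le C$ for every $x>0$, and therefore $\sum_sw_s\le C$. The inequality of arithmetic and geometric means gives
$$\prod_{s\text{ regular}}w_s^{-1}\ge(r/C)^r\ge c^RR^r.\tag{22}$$

Let $u_i$ be the value of $\log n_s$ at the $i$-th regular stage. We have $u_1\ge\log(3G)$ and $u_i\ge20\log\ell$, and (16) gives $u_i\ge ci$. By (21) and $w_s\le C$, for large $N$,
$$u_{i+1}-u_i\ge\log(cGu_i)\ge\tfrac12\log(3Gi).$$
Summing yields $u_i\ge ci\log(3Gi)$. Since $\log(3Gx)/x$ decreases on $[1,\infty)$, we get $u_i\ge c(i/R)^2R\log(3GR)$.

Moreover $R\log(3GR)\ge c\ell$. This follows from $GR\ge N^{1/R}/\ell$ if $R\le\ell/(2\log\ell)$, and from $R\log R\ge c\ell$ otherwise. Since $\prod_{i\le r}(i/R)\ge R!/R^R\ge e^{-R}$, we conclude that $\prod_{i\le r}u_i\ge c^R\ell^r$.

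Finally, $n_1\ge G/2$, and every stage multiplies the sample size by at least $G/2$. Combining these facts with (20)–(22),
$$N>n_R\ge c^RG^R(R\ell)^r\ge c^RG^R(R\ell)^{R-1}.$$
That is, $G\le CG_{R,N}$. □

### A.4 Details for the construction of alternative populations

Let $d_n(p,q)$ be the total variation distance between the laws of the sample of size $n$ under $p$ and under $q$. Given the frequencies, all arrival times are independent and uniform on $[0,n]$. Hence $d_n(p,q)$ is also the distance between the two laws of $(M_{n,j})_{j\ge1}$.

We use three published results.

* **Gauss quadrature** (Szegő (1975)). If a finite positive measure on $(0,L]$ has more than $k$ support points, there is a positive measure with $k$ atoms in $(0,L]$ that gives the same integral to every polynomial of degree at most $2k-1$.
* **Bernstein's inequality** (Szegő (1975)). A trigonometric polynomial $f$ of degree at most $k$ satisfies $\|f'\|_\infty\le k\|f\|_\infty$.
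* **A central limit theorem** (Daskalakis et al. (2016), Theorem 1). Let $Y$ be a finite sum of independent vectors with values in $\{0,e_1,\dots,e_d\}\subset\mathbb R^d$, and let $\sigma^2$ be the smallest eigenvalue of its covariance matrix. Then $Y$ is within total variation distance $Cd^{7/2}\sigma^{-1/10}$ of the Gaussian vector with the same mean and covariance, rounded to the nearest lattice point.

The last result extends to infinite sums with finite mean, because the partial sums converge in total variation and their first two moments converge.

The next lemma removes all very rare species from a population while barely changing the law of the sample.

**Lemma 8** *Let $\beta\in(0,1)$, $c_0:=10^{-5}$, $L:=\log n$ and $m:=nL$. Suppose that, for some $D\ge n^\beta$,*
$$\#\{i:\ y\le mp_i\le y+c_0\}\ge\frac{D}{(1+y)^3}\qquad\text{for all }y\in[c_0,5L^2].\tag{23}$$
*If $n$ exceeds a constant depending only on $\beta$, there is a finite population $q$ such that*
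$$\min_iq_i\ge\frac{cD}{m^2v_p(m)},\qquad|v_q(n)-v_p(n)|\le\frac{CL^2}{n},\qquad d_n(p,q)\le n^{-\beta/30},\tag{24}$$
*with absolute constants $c$ and $C$.*

#### A.4.1 Construction

Call $x_i:=np_i$ the intensity of species $i$. Mark every species with $x_i<1$. Order those with $1\le x_i\le L$ by intensity, and mark every other one.

For large $n$, each interval $[x,x+c_0/L]$ with $c_0/L\le x\le5L$ contains at least $cn^\beta L^{-6}$ intensities. At least a third of them are marked if the interval lies in $[0,L]$. At least a third are unmarked if it lies in $[1,\infty)$.

Let $\mu:=\sum_{i\text{ marked}}x_i\delta_{x_i}$ and $k:=\lceil6L\rceil$. Let $\sum_{a=1}^k\omega_a\delta_{z_a}$ be the Gauss quadrature of $\mu$. Replace the marked species by $\lfloor\omega_a/z_a\rfloor$ new species of intensity $z_a$, for each $a$. Rounding loses a total intensity of at most $kL$, which we redistribute equally among the new species. Their number is at least $\mu(0,L]/L-k\ge kL$, so their intensities remain at most $L+1$. Together with the unmarked species, they define a population $q$.

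#### A.4.2 Bound for the smallest proportion

Let $P$ be a nonzero real polynomial of degree at most $k-1$. Substitute $x=L\sin^2(\vartheta/2)$, and put
$$K(\vartheta):=\left(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\right)^2,\qquad f(\vartheta):=P(x)K(\vartheta).$$
Then $f$ is an even trigonometric polynomial of degree less than $2k$. We have $K\le\min\{1,L/(k^2x)\}\le2/(1+Lx)$. We also have $K\ge1/2$ when $x\le c_0/L$, so that $|P|\le2\|f\|_\infty$ on $[0,c_0/L]$.

By Bernstein's inequality, $|f|\ge\|f\|_\infty/2$ within distance $1/(4k)$ of a point of $[0,\pi]$ where $|f|$ is maximal. This neighbourhood contains an interval of length $1/(8k)$ inside $[1/(8k),\pi-1/(8k)]$. Since $k\le7L$, its image contains an interval $[x_0,x_0+c_0/L]\subset[c_0/L,L]$. On that interval $|P|\ge(1+Lx_0)\|f\|_\infty/4$. By (23),
$$\int xP^2\,d\mu\ \ge\ \frac{D}{3(1+Lx_0)^3}\,x_0^2\,\frac{(1+Lx_0)^2}{16}\|f\|_\infty^2\ \ge\ \frac{cD}{L^2}\sup_{[0,c_0/L]}P^2.$$

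Next, $\mu(0,c_0/L]\le e\,nv_p(m)$. Also $D\le Cmv_p(m)$, by (23) with $y=c_0$. Splitting the integral at $c_0/L$ gives
$$\int P^2\,d\mu\le\Big(\frac L{c_0}+\frac{CL^2nv_p(m)}{D}\Big)\int xP^2\,d\mu\le\frac{CLmv_p(m)}{D}\int xP^2\,d\mu.$$

Take $P=\prod_{a'\ne a}(x-z_{a'})$. The quadrature is exact for $P^2$ and $xP^2$, so
$$z_a=\frac{\int xP^2\,d\mu}{\int P^2\,d\mu}\ge\frac{cD}{Lmv_p(m)}.$$
Dividing by $n$ proves the first bound in (24) for the new species. The unmarked species have proportions at least $1/n$, and they satisfy the bound because $D\le Cmv_p(m)$.

#### A.4.3 Bound for the means and covariances

Let $\psi$ be either $\pi_j$ or $\pi_j\pi_{j'}$, with $j,j'\ge1$. The Taylor coefficients of $\psi(x)/x$ are bounded in absolute value by those of $e^{4x}$. On $[0,L]$, the remainder after degree $2k-1$ is therefore at most
$$\sum_{r\ge2k}\frac{(4L)^r}{r!}\le e^{4eL-2k}\le\frac1n.$$
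The measure $\mu$ and its quadrature have mass at most $n$, so their integrals of $\psi(x)/x$ differ by at most $2$. Rounding changes the sum of $\psi$ over the new species by at most $k$. Redistribution changes it by at most $2kL$, because $|\psi'|\le2$. Thus
$$\Big|\sum_{i\text{ marked}}\psi(np_i)-\sum_{i\text{ new}}\psi(nq_i)\Big|\le CL^2.\tag{25}$$
The case $\psi=\pi_1$ is the second bound in (24).

#### A.4.4 Bound for the total variation distance

Put $d:=\lceil4L\rceil$. A Poisson variable with mean $x\le L+1$ exceeds $d$ with probability at most $xe^{(e-1)x-d}\le6x/n^2$. The probability that some marked or new species has frequency greater than $d$ is thus $O(1/n)$.

For $1\le j\le d$, let $I_j$ be the set of unmarked species with intensity in $[j,j+1)$, so that $|I_j|\ge cn^\beta L^{-6}$. Call $i\in I_j$ *free* if its frequency is $j-1$ or $j$. This has probability at least $c/\sqrt j$. By Chebyshev's inequality, every $I_j$ has at least $cn^\beta L^{-7}$ free species, except on an event of probability $O(L^8n^{-\beta})$.

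Condition on the set of free species and on the frequencies of all other unmarked species. This information has the same law under $p$ and $q$. Assume that the exceptional event does not occur. The frequencies of the free species remain independent, and a free $i\in I_j$ has frequency $j$ with probability $x_i/(x_i+j)\in[1/2,2/3]$.

Let $Y_p\in\mathbb Z^d$ count the free and marked species with frequencies $1,\dots,d$. Define $Y_q$ in the same way from the free and new species. For $u\in\mathbb R^d$, with $u_0:=0$, the free species alone show that both vectors satisfy
$$\operatorname{Var}(u\cdot Y)\ge cn^\beta L^{-7}\sum_{j=1}^d(u_j-u_{j-1})^2\ge cn^\beta L^{-9}\|u\|^2=:\sigma^2\|u\|^2.$$
By (25), the entries of their mean vectors and covariance matrices differ by $O(L^2)$. The formula for the Kullback-Leibler divergence between Gaussian laws and Pinsker's inequality show that the corresponding Gaussian laws are within distance $O(L^3/\sigma)$. Rounding does not increase this distance. By the central limit theorem, the laws of $Y_p$ and $Y_q$ are within distance $O(L^{7/2}\sigma^{-1/10})$.

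Outside an event of probability $O(1/n)$, the counts $(M_{n,j})_{j\ge1}$ are the same function of $Y$ and of the conditioning information under both populations. Therefore $d_n(p,q)=O(L^4n^{-\beta/20})$. This completes the proof of Lemma 8. □

#### A.4.5 Consequences for designs

For $t\ge n\ge0$ we have $v_q(t)\le v_q(n)\exp(-(t-n)\min_iq_i)$. Hence, whenever $v_q(n)\ge\rho$,
$$N_q(\rho)\le n+\frac{\log(v_q(n)/\rho)}{\min_iq_i};\qquad\text{in particular}\quad N_q(\rho)\le\frac{\log(1/\rho)}{\min_iq_i}.\tag{26}$$
Say that a design *visits* an interval if the interval contains one of $n_1,\dots,n_S$.

**Lemma 9** *Suppose that a design is valid at $q$ and that $v_q(n)>(1+\epsilon)\rho$. Then, under $p$, it visits $(n,\,G(N_q(\rho)\vee n_*)]$ with probability at least $1-\delta-d_n(p,q)$.*

*Proof.* Under $q$, the final size $T$ lies in this interval with probability at least $1-\delta$. The interval is visited exactly when the design chooses a size greater than $n$ and the first such size lies in the interval. That choice is made from a sample of size at most $n$. The event is thus determined by the sample of size $n$ and the randomization, and its probabilities under $p$ and $q$ differ by at most $d_n(p,q)$. □

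### A.5 Proof of Theorem 2: part ii)

**Lemma 10** *There are constants $C_1,C_2\ge1$, depending only on $\epsilon$ and $\rho$, such that the following holds for large $N$. Let $1\le R\le\ell$, $\tau_1\ge n_*\vee\ell^{120}$ and $\tau_{s+1}=C_1GR\ell\,\tau_s$, and suppose $C_2\tau_R\le N$. Then there is $p\in\mathcal P_N$ under which every design valid on $\mathcal P_N$ visits any given one of the $R$ intervals*
$$(\tau_1,\tau_2],\ \dots,\ (\tau_{R-1},\tau_R],\ (\tau_R,\infty)$$
*with probability at least $1-\delta-\ell^{-2}$.*

*Proof.* Let $\eta:=(1-(1+\epsilon)\rho)/2$. For $1\le s<R$, put $L_s:=\log\tau_s$, $m_s:=\tau_sL_s$ and $D_s:=\kappa m_s/R$, where $\kappa>0$ is a small constant. For each positive multiple $y$ of $c_0$ with $y\le6L_s^2$, include $\lceil2D_s(1+y)^{-3}\rceil$ species of proportion $y/m_s$. For each $s$, the mass used is at most
$$\frac{C\kappa}{R}+\frac{CL_s^4}{m_s}\le\frac\eta R,$$
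if $\kappa$ is small and $N$ is large. Divide the remaining mass, which is at least $1-\eta$, equally among $\lceil2\tau_R/\eta\rceil$ further species. This defines $p$.

All proportions are at least $c/\tau_R$, because $m_s\le\tau_R$. By (26), $N_p(\rho)\le C_2\tau_R\le N$ for a suitable $C_2$. Also
$$v_p(\tau_R)\ge(1-\eta)e^{-\eta/2}\ge(1+\epsilon)\rho+\eta/2.$$
Validity at $p$ therefore gives the claim for $(\tau_R,\infty)$.

For $s<R$, condition (23) holds with $n=\tau_s$, $D=D_s$ and $\beta=1/2$. Lemma 8 gives a population $q$ with
$$\min_iq_i\ge\frac{c}{Rm_s},\qquad v_q(\tau_s)>(1+\epsilon)\rho,\qquad d_{\tau_s}(p,q)\le\tau_s^{-1/60}\le\ell^{-2}.$$
By (26), $N_q(\rho)\le C_1R\ell\tau_s$ for a suitable $C_1$. Hence $q\in\mathcal P_N$ and $G(N_q(\rho)\vee n_*)\le\tau_{s+1}$. Lemma 9 completes the proof. □

Now suppose that a design with at most $R$ stages is valid on $\mathcal P_N$. The population with a single species has required size $\log(1/\rho)\le n_*$, and it belongs to $\mathcal P_N$ for large $N$. Thus $n_1\le Gn_*$ with probability at least $1-\delta$. This holds under every population, since $n_1$ is chosen without data.

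Take $\tau_1:=Gn_*\vee\ell^{120}$. If $C_2\tau_R\le N$, then $(0,\tau_1]$ and the intervals of Lemma 10 are $R+1$ disjoint intervals. All of them are visited with probability at least
$$1-(R+1)(\delta+\ell^{-2})\ge1-2\delta_0-2/\ell>0,$$
which is impossible with $R$ stages. Therefore
$$C_2\tau_1(C_1GR\ell)^{R-1}>N.\tag{27}$$

We claim that $\tau_1\le C^RG$. If $\tau_1=Gn_*$, this follows from $n_*\le CR$. Otherwise $G\le\tau_1=\ell^{120}$. Then (27) forces $R\ge c\ell/\log\ell$, and so $\ell^{120}\le C^R$. Substituting the claim into (27) gives $C^RG^R(R\ell)^{R-1}>N$, that is, $G>G_{R,N}/C$. □

### A.6 Proof of Corollary 3

The function $\log G_{R,N}=\ell/R-(1-1/R)\log(R\ell)$ decreases in $R$. If $\ell/R=2\log\ell-\log\log\ell+y$ with $y$ bounded, then
$$\log G_{R,N}=y+\log2+o(1).$$
Rounding $R$ to an integer changes $y$ by $o(1)$. For a sufficiently negative constant $y$, Theorem 2 i) provides a design. For a sufficiently positive constant $y$, Theorem 2 ii) excludes that value of $R$ and all smaller ones. This proves (11). □

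### A.7 Proof of Theorem 4

For part i), put
$$b:=\log\ell,\qquad\theta:=\frac{b^4}{\ell},\qquad\Lambda:=\frac1{16\theta},\qquad k_0:=\Big\lceil\frac{\ell}{b^2\log(1+\epsilon)}\Big\rceil.$$
We count the $S-1$ stages after which the design continues.

Continuing at a grid point $t_k>N$ requires $E_k^c$, so the expected number of such stages is at most $\delta$. There are $O(\ell)$ grid points up to $N$, and the event $E':=\bigcap_{k\ge k_0}E_k$ fails with probability at most $1/k_0$. The contribution of its complement is therefore $O(b^2)$. From now on assume that $E'$ occurs.

Discard the $O(\ell/b^2)$ stages with grid index less than $k_0$. By (15), the other continuing stages satisfy $n_s<N':=N_p((1+\epsilon/5)\rho)$. Discard also the $O(b)$ of them with $2\Lambda n_s>N'$.

Let $h_q(t):=\log(v_q(t)/\rho)$, a convex decreasing function. Call a remaining stage *flat* if
$$h_p(2\Lambda n_s)\ge(1-\theta)\,h_p(n_s/2).$$
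On $(0,N']$ we have $\log(1+\epsilon/5)\le h_p\le\log(1/\rho)\le\ell$. Hence $\log h_p$ decreases there by $O(b)$ in total. At a stage that is not flat, it decreases by at least $\theta$ over $[n_s/2,2\Lambda n_s]$. By (16), each point belongs to $O(b)$ of these intervals. The number of stages that are not flat is thus $O(b^2/\theta)=O(\ell/b^2)$.

Consider a flat stage, and write $n=n_s$ and $h=h_p(n/2)$. Then $W=\rho ne^h$ and $\rho n\ge e^{\ell/b^2}$. The level $\gamma_k$ is $O(\ell)$, so Lemma 7 applies for large $N$. For $t\in\{\Lambda,2\Lambda\}$ and every $q$ in the confidence set, (18) gives
$$\Big|\frac{v_q(tn)}{v_p(tn)}-1\Big|\le Ce^{\theta h}W^{-\theta}=C(\rho n)^{-\theta}\le Ce^{-b^2}=o(\theta h).$$
Consequently $h_q(2\Lambda n)\ge h/2$ and $h_q(\Lambda n)-h_q(2\Lambda n)\le2\theta h$. Beyond $2\Lambda n$, the function $h_q$ lies above the secant through these two points. Hence
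$$N_q(\rho)\ge\Lambda n\,\frac{h/2}{2\theta h}=\frac{n\ell^2}{64b^8}.$$

By (16), every flat stage multiplies the sample size by at least $\ell^2/(64b^8)$. All flat stages lie in $[n_*,N]$, and $N/n_*\le\rho N$. Their number is therefore at most
$$1+\frac{\log(\rho N)}{2b-8\log b-\log64}=\frac{\log(\rho N)}{2b}+O\Big(\frac{\ell\log b}{b^2}\Big).$$
Adding the other contributions proves (12).

For part ii), apply Lemma 10 with $R=\lfloor\ell/(2\log\ell)\rfloor$ and $\tau_1=\ell^{120}$. For large $N$ we have $C_1GR\ell\le\ell^2/2$, so $C_2\tau_R\le C_2\ell^{120}2^{-R}N\le N$. Summing the probabilities of visiting the $R$ intervals gives $\mathbb E_p[S]\ge(1-\delta-\ell^{-2})R$. □

### A.8 Proof of Theorem 5

For part i), let $\gamma=\sqrt{2/\delta}$. With probability at least $1-\delta$ we have $p\in\mathcal C_n(\gamma)$, and then $\hat N_n(\gamma)\le N_p(\rho)$. On this event, take any $q\in\mathcal C_n(\gamma)$. By (13), $\log W\sim\alpha\log n$. Put $t:=\frac14\log W$ and $m:=tn$, and define
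$$X_q:=\sum_iq_ie^{-nq_i/2}\phi(mq_i)^2,\qquad Z_q:=\sum_iq_ie^{-nq_i/2}\,mq_i\,\phi(mq_i)^2.$$
Since $e^{-y/2}\phi(y)^2\ge ce^{-y}$, we have $X_p\ge cv_p(m)$. Karamata's theorem for Laplace transforms gives
$$Z_p\le C\sum_i\frac{p_i}{1+mp_i}=C\int_0^\infty e^{-u}v_p(um)\,du\le Cv_p(m).$$
Potter's bounds give $v_p(m)\ge v_p(n)/\log n$ for large $n$, so the error in (17) is $o(v_p(m))$. Apply (17) to $\phi(tx)^2$ and to $tx\,\phi(tx)^2$. It follows that $X_q\ge cv_p(m)$ and $Z_q\le Cv_p(m)$.

The $i$-th summand of $X_q$ is at most $q_i$. Jensen's inequality therefore yields
$$v_q(u)\ge X_q\exp\Big(-\frac{uZ_q}{mX_q}\Big),\qquad u\ge0.$$
By the assumption on $\rho$, we have $X_q/\rho\ge c\sqrt{v_p(n)/\rho}\to+\infty$. Hence $N_q(\rho)\ge cm\log(X_q/\rho)\ge c\Psi_n$, which proves part i).

For part ii), put $L=\log n$ and $m=nL$. For $y\in[c_0,5L^2]$, apply (14) with $x=y/m$ and $\eta=c_0/y$, which is allowed for large $n$. By Potter's bounds,
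$$\#\{i:\ y\le mp_i\le y+c_0\}\ge\frac cy\,\bar\nu(y/m)\ge\frac{c\,\bar\nu(1/m)}{(1+y)^2}.$$
By (13), condition (23) holds with $D=cmv_p(m)$ and $\beta=\alpha/2$. For all large $n$, Lemma 8 provides a population $q^{(n)}$ such that
$$\min_iq_i^{(n)}\ge\frac{c}{n\log n},\qquad v_{q^{(n)}}(n)\sim v_p(n),\qquad d_n(p,q^{(n)})\to0.\tag{28}$$
By (26), $N_{q^{(n)}}(\rho)\le C\Psi_n$. The event $\{\tilde N_n\le C\Psi_n\}$ thus has probability at least $1-\delta$ under $q^{(n)}$, and at least $1-\delta-o(1)$ under $p$. □

### A.9 Proof of Theorem 6

We have $\rho N=Nv_p(N)$, so $\log(\rho N)\sim\alpha\ell$ by (13). In particular $N\ge n_*$ for small $\rho$, and part i) follows from (12).

For part ii), let $n_*\le n\le N/\ell$. Since $n_*\to+\infty$, the relations (28) hold uniformly over this range. Regular variation gives $v_p(N/\ell)/\rho\to+\infty$, so $v_{q^{(n)}}(n)>(1+\epsilon)\rho$ for small $\rho$. By (26) and $\log(1/\rho)\le\ell$, we have $N_{q^{(n)}}(\rho)\vee n_*\le C_3\ell^2n$ for a constant $C_3\ge1$.

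Put $H:=C_3G\ell^2$. By Lemma 9, under $p$ the design visits $(n,Hn]$ with probability at least $1-\delta-o(1)$, uniformly in $n$. Take $n=n_*H^j$, for all $j\ge0$ with $n_*H^j\le N/\ell$. The resulting intervals are disjoint, and their number is
$$\frac{\log(N/(\ell n_*))}{\log H}+O(1)\sim\frac{\alpha\ell}{2\log\ell}.$$
Summing the probabilities of visiting them proves part ii). □

## References

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular variation*, Cambridge University Press.

Camerlenghi, F., Dolera, E. and Favaro, S. (2017). Good-Toulmin type estimators for the number of unseen species. *Carlo Alberto Notebooks*, No. 536.

Chao, A., Colwell, R.K., Lin, C. and Gotelli, N.J. (2009). Sufficient sampling for asymptotic minimum species richness estimators. *Ecology*, **90**, 1125–1133.

Chao, A. and Jost, L. (2012). Coverage-based rarefaction and extrapolation: standardizing samples by completeness rather than size. *Ecology*, **93**, 2533–2547.

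Colombi, A., Beraha, M., Painsky, A. and Favaro, S. (2026). Confidence intervals for maximum unseen probabilities, with application to sequential sampling design. *Preprint: arXiv:2601.20320.*

Daskalakis, C., De, A., Kamath, G. and Tzamos, C. (2016). A size-free CLT for Poisson multinomials and its applications. *Proceedings of the 48th ACM Symposium on Theory of Computing*; arXiv:1511.03641.

Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika*, **63**, 435–447.

Eriksson, E. (2026). The unseen species problem revisited. *Preprint: arXiv:2602.08769.*

Favaro, S. and Naulet, Z. (2023). Near-optimal estimation of the unseen under regularly varying tail populations. *Bernoulli*, **29**; arXiv:2104.03251.

Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.*, **4**, 146–171.

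Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, **40**, 237–264.

Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, **43**, 45–63.

Hao, Y. and Li, P. (2020). Optimal prediction of the number of unseen species with multiplicity. *Advances in Neural Information Processing Systems*, **33**.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, **17**, 373–401.

Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA*, **113**, 13283–13288.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.*, **44**, 660–681.

Pitman, J. and Yor, M. (1997). The two parameter Poisson-Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, **25**, 855–900.

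Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *Preprint: arXiv:1902.05616.*

Radzik, T. (1992). Newton's method for fractional combinatorial optimization. *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 659–669.

Rasmussen, S.L. and Starr, N. (1979). Optimal and adaptive stopping in the search for new species. *J. Amer. Statist. Assoc.*, **74**, 661–667.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.*, **16**, 243–258.

Szegő, G. (1975). *Orthogonal polynomials*, American Mathematical Society, fourth edition.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 685–694.

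Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, **47**, 857–883.
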